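# Mapping Kernels Between Cyclically Ordered Trees and the Exponent of Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the *top-down*, *LCA-preserving segmental*, *LCA-preserving*, *accordant* and *isolated-subtree mapping kernels* between rooted labeled trees with $n$ and $m$ nodes, where $d$ is the smaller and $D$ the larger of the two maximum degrees. Hirata, Kuboyama and Yoshino stated the time bounds $O(nmdD)$ for cyclic-ordered and cyclic-biordered trees and $O(nmD^D)$ for unordered trees. With unit-cost arithmetic, we compute all five kernels for cyclic-ordered and cyclic-biordered trees in $O(nmd^{\omega-2+\varepsilon})$ time for every $\varepsilon>0$, where $\omega\le 9/4$ is the exponent of matrix multiplication. The exponent $\omega-2$ is optimal for arithmetic algorithms when the alphabet is unbounded and the label similarities are inputs: for all $n>d\ge 6$, some pair of trees with at most $n$ nodes and degree at most $d$ requires $\Omega(n^2d^{\omega-2})$ operations. For unordered trees we obtain $O(nm\min\{2^d,1.9845^D\})$ time. For unbounded alphabets, the best possible base of the exponential in $D$ is that of the permanent.

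## 1 Introduction

A *mapping kernel* [14] measures the similarity of two rooted labeled trees by a weighted count of the node correspondences between them. The correspondences are *Tai mappings* [16], usually subject to a further structural condition. For *ordered* trees, Kuboyama [8] computes five such kernels in $O(nm)$ time, where $n$ and $m$ are the sizes of the trees. They count the top-down, LCA-preserving segmental, LCA-preserving, accordant and isolated-subtree mappings.

Yoshino and Hirata [18] introduced three kinds of *cyclically ordered trees*, which lie between ordered and unordered trees. The children of a node may be reversed in a *biordered* tree, rotated in a *cyclic-ordered* tree, and both reversed and rotated in a *cyclic-biordered* tree.

Hirata, Kuboyama and Yoshino [7] studied the five kernels for these trees. Let $d$ and $D$ be the smaller and the larger of the two maximum degrees. Their Theorem 2 states the bounds $O(nm)$ for biordered trees and $O(nmdD)$ for cyclic-ordered and cyclic-biordered trees. Their Theorem 3 states the bound $O(nmD^D)$ for unordered trees. We know of no later improvement. Their recurrences run through rearrangements of the children, and so count some mappings more than once (Example 1). We therefore work directly from the definition of the kernels.

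In this paper, we first compute the five kernels for cyclic-ordered and cyclic-biordered trees in $O(nmd^{\omega-2+\varepsilon})$ time for every $\varepsilon>0$, with unit-cost arithmetic. Here $\omega$ is the exponent of matrix multiplication. By the recent bound $\omega\le 9/4$ [12] (see also [9]), the time is $O(nmd^{1/4+\varepsilon})$. For two trees of size $n$, the worst case drops from $O(n^4)$ to $O(n^{9/4+\varepsilon})$. With schoolbook matrix multiplication the time is $O(nmd)$, which already removes the factor $D$.

The algorithm expresses a sum over cyclic matchings as a trace of path matrices of a grid. It computes these matrices by the divide and conquer known from string editing [1] and nested dissection [10]. Maes [11] handles the cyclic *edit distance* with only a logarithmic overhead, but his method relies on optimal paths not crossing and does not apply to sums.

Next, we compute the kernels for unordered trees in $O(nm2^d)$ time and in $O(nm\,1.9845^D)$ time. Once the recurrences are in place, these bounds follow from a standard dynamic program over subsets (*cf.* [3]) and from the recent algorithms for the permanent [5,17].

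Finally, we prove that cyclic-ordered and cyclic-biordered trees require $\Omega(n^2d^{\omega-2})$ arithmetic operations for $n=m$ and every $6\le d<n$. This bound needs no complexity hypothesis. Its gadget places four matrices in four quadrants, an arrangement that Dudek and Gawrychowski [6] used to relate permutation patterns to 4-cycles. We also show that the unordered kernels have the same exponential base in $D$ as the permanent. Both results use distinct labels whose similarities are inputs, so they do not cover a fixed alphabet. The upper bounds hold for every alphabet.

## 2 Preliminaries

Trees are rooted and labeled, and the children of every node are listed from left to right. We write $r(T)$ for the root of $T$ and $T[v]$ for the complete subtree at $v$. The label of $v$ is $l(v)$, its number of children is $d(v)$, and $d(T)=\max_v d(v)$.

We write $u<v$ if $v$ is a proper ancestor of $u$, and $u\sqcup v$ for the least common ancestor (LCA) of $u$ and $v$. For incomparable nodes, $u$ is *to the left of* $v$ if the child of $u\sqcup v$ containing $u$ in its subtree precedes the one containing $v$.

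Throughout, $n=|T_1|$, $m=|T_2|$, $d=\min\{d(T_1),d(T_2)\}\ge1$ and $D=\max\{d(T_1),d(T_2)\}$. The children of $u\in T_1$ are $u_1,\dots,u_{d(u)}$, and those of $v\in T_2$ are $v_1,\dots,v_{d(v)}$. Note that

$$\sum_{u\in T_1}\sum_{v\in T_2}d(u)d(v)<nm,\qquad \min\{d(u),d(v)\}\le d. \tag{1}$$

**Definition 1 (Rearrangement, *cf.* [7,18]).** For $\pi\in\{o,b,c,cb,u\}$, the *$\pi$-orders* of a sequence are the following.

1. For $\pi=o$ (ordered), the sequence itself.
2. For $\pi=b$ (biordered), the sequence and its reverse.
3. For $\pi=c$ (cyclic-ordered), its rotations.
4. For $\pi=cb$ (cyclic-biordered), its rotations and their reverses.
5. For $\pi=u$ (unordered), all of its permutations.

A *$\pi$-rearrangement* of a tree is obtained by choosing a $\pi$-order of the children independently at every node.

In all five cases the following *restriction property* is immediate: the orders induced on a subsequence by the $\pi$-orders of a sequence are exactly the $\pi$-orders of that subsequence.

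**Definition 2 (Matching Sum).** A *matching* of an $s\times t$ matrix $W$ is a set $\mu$ of positions in distinct rows and distinct columns. Its weight is $\prod_{(i,j)\in\mu}W_{ij}$. It is a *$\pi$-matching* if some $\pi$-orders of the rows and of the columns make it increasing. We denote the total weight of the nonempty $\pi$-matchings by $\Psi^\pi(W)$, and the total weight of all matchings of size $r$ by $e_r(W)$.

List a matching by increasing row, and call the resulting sequence of columns its *column sequence*. By the restriction property, it is a $\pi$-matching iff this sequence is a $\pi$-order of an increasing sequence. The value $\Psi^\pi(W)$ is unchanged by transposing $W$ or by appending zero rows and columns.

Arithmetic operations on real numbers, and evaluations of the label similarity, take unit time. The exponent $\omega$ is the infimum of all $\theta$ such that $k\times k$ matrices can be multiplied in $O(k^\theta)$ time. It is the same over $\mathbf R$ and $\mathbf C$ [4, Chap. 15], and $2\le\omega\le9/4$ [12].

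## 3 Mapping

In this section, we define the mappings and decompose them at a pair of nodes.

**Definition 3 (Tai Mapping, *cf.* [7,16]).** A set $M\subseteq V(T_1)\times V(T_2)$ is an *ordered Tai mapping* if all $(x,y),(x',y')\in M$ satisfy the following conditions.

1. $x=x'$ iff $y=y'$.
2. $x\le x'$ iff $y\le y'$.
3. $x$ is to the left of $x'$ iff $y$ is to the left of $y'$.

It is a *$\pi$-mapping* if it is an ordered Tai mapping between some $\pi$-rearrangements of $T_1$ and $T_2$.

Definition 2 of [7] spells out the order condition for $\pi\in\{b,c,cb\}$ only on mapped siblings. We impose it on all mapped nodes. This follows the definition of cyclically ordered trees in [7] and the recurrences there, which rearrange whole subtrees.

**Definition 4 (Variations of Tai Mapping, *cf.* [7]).** Let $M$ be a $\pi$-mapping, and let $(x_i,y_i)$ range over $M$.

1. $M$ is *top-down* (Top) if every pair in $M$ other than $(r(T_1),r(T_2))$ consists of two non-roots whose parents form a pair in $M$.
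2. $M$ is *LCA-preserving segmental* (LcaSg) if it is top-down between $T_1[u]$ and $T_2[v]$ for some $u$ and $v$.
3. $M$ is *LCA-preserving* (Lca) if $(x_1\sqcup x_2,\,y_1\sqcup y_2)\in M$ always holds.
4. $M$ is *accordant* (Acc) if $x_1\sqcup x_2=x_1\sqcup x_3\iff y_1\sqcup y_2=y_1\sqcup y_3$ always holds.
5. $M$ is *isolated-subtree* (Ilst) if $x_3<x_1\sqcup x_2\iff y_3<y_1\sqcup y_2$ always holds.

We write $\mathcal M^\pi_{\mathtt A}(T_1,T_2)$ for the set of nonempty $\pi$-mappings of class $\mathtt A$. Unless restricted, $\mathtt A$ is any of these five classes.

**Proposition 1 ([7, Proposition 1]).** *Each class in Definition 4 is contained in the next one.*

The *apex* of a nonempty mapping $M$ is the pair $(u,v)$, where $u$ and $v$ are the LCAs of all mapped nodes in $T_1$ and in $T_2$. By condition 2 of Definition 3, either $(u,v)\in M$ or both $u$ and $v$ are unmapped.

A set $M$ *splits at $(u,v)$ along* a nonempty matching $\mu$ if

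$$M=\bigcup_{(i,j)\in\mu}M_{ij},\qquad \emptyset\ne M_{ij}\subseteq V(T_1[u_i])\times V(T_2[v_j]).$$

The matching $\mu$ and the *parts* $M_{ij}$ are then determined by $M$ and $(u,v)$. The next two lemmas adapt the decompositions of [8,19] to $\pi$-mappings.

**Lemma 1.** *Let $M$ split at $(u,v)$ along $\mu$, and put $M^+=M\cup\{(u,v)\}$. Consider the condition that $\mu$ is a $\pi$-matching and $M_{ij}\in\mathcal M^\pi_{\mathtt A}(T_1[u_i],T_2[v_j])$ for all $(i,j)\in\mu$.*

1. *For $\mathtt A\in\{\mathrm{Acc},\mathrm{Ilst}\}$, it is equivalent to $M\in\mathcal M^\pi_{\mathtt A}(T_1[u],T_2[v])$.*
2. *For $\mathtt A\in\{\mathrm{Top},\mathrm{Lca},\mathrm{Acc}\}$, it is equivalent to $M^+\in\mathcal M^\pi_{\mathtt A}(T_1[u],T_2[v])$.*

*Proof.* Nodes in different parts are incomparable in both trees, and their left-to-right order is decided at $u$ and $v$. The orders inside different parts are decided at disjoint sets of nodes below $u$ and $v$. All of these nodes are rearranged independently. Hence $M$ is a $\pi$-mapping iff $\mu$ is a $\pi$-matching and all parts are $\pi$-mappings. The same holds for $M^+$, since $(u,v)$ lies above all other pairs.

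For statement 1, take three pairs $(x_i,y_i)\in M$ that are not all in one part. Then $x_1\sqcup x_2=x_1\sqcup x_3$ iff neither the second nor the third pair is in the part of the first. Also, $x_3<x_1\sqcup x_2$ iff the first two pairs are in different parts. The same criteria hold in $T_2$. So only triples inside one part can violate Acc or Ilst.

For statement 2 with Acc, it remains to check the triples containing $(u,v)$. If $(u,v)$ is the first pair, or is both the second and the third, then both equalities hold. Otherwise, each equality says that the other two pairs are in different parts.

For Lca, the pair of LCAs of two pairs in $M^+$ is $(u,v)$ unless they are in the same part $M_{ij}$. In that case it belongs to $M^+$ iff it belongs to $M_{ij}$.

For Top, a pair of $M_{ij}$ containing $u_i$ or $v_j$ has its pair of parents in $M^+$ iff it equals $(u_i,v_j)$. Any other pair of $M_{ij}$ has its pair of parents in $M^+$ iff it has it in $M_{ij}$. $\square$

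**Lemma 2.** *Let $M$ be a nonempty set of pairs $(x,y)$ with $x<u$ and $y<v$, and put $M^+=M\cup\{(u,v)\}$.*

1. *If $M$ is an isolated-subtree mapping with apex $(u,v)$, then $M$ splits at $(u,v)$ along a matching of size at least $2$.*
2. *If $M^+$ is accordant, then $M$ splits at $(u,v)$.*
3. *$M^+$ is an isolated-subtree $\pi$-mapping iff $M$ is.*

*Proof.* Two nodes below $u$ have LCA $u$ iff they lie in the subtrees of different children. Hence $M$ splits at $(u,v)$ iff

$$x\sqcup x'=u\iff y\sqcup y'=v\qquad\text{for all }(x,y),(x',y')\in M. \tag{2}$$

For statement 1, suppose that $x\sqcup x'=u$. All mapped nodes of $T_1$ are strictly below $x\sqcup x'$, so all mapped nodes of $T_2$ are strictly below $y\sqcup y'$. Since the apex is $(u,v)$, this gives $y\sqcup y'=v$. The converse is symmetric, so (2) holds. A matching of size $1$ would put the apex strictly below $(u,v)$.

For statement 2, the accordant condition on $(x,y),(x',y'),(u,v)$ is exactly (2).

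For statement 3, adding $(u,v)$ does not affect Definition 3. Consider the isolated-subtree condition on a triple containing $(u,v)$. If the third pair is $(u,v)$, then both sides are false. Otherwise both sides are true. $\square$

## 4 Mapping Kernels

Let $\sigma$ be a similarity function on labels with positive values, and put $w_{uv}=\sigma(l(u),l(v))$. The *mapping kernel* is

$$\mathcal K^\pi_{\mathtt A}(T_1,T_2)=\sum_{M\in\mathcal M^\pi_{\mathtt A}(T_1,T_2)}\ \prod_{(u,v)\in M}w_{uv}.$$

Including the empty mapping would add $1$.

*Example 1.* Let each tree consist of a root and two leaves, and let $\sigma\equiv1$. For $\pi\ne o$ there are $1+4+2=7$ nonempty top-down mappings. The recurrences in Fig. 2 of [7] return $1+4\cdot5=21$ for $\pi\in\{b,c\}$, and those in Fig. 3 of [7] return $1+2\cdot5=11$. The reason is that one mapping can be ordered in several rearrangements.

Fix $\pi$ and $\mathtt A$. Put $K(u,v)=\mathcal K^\pi_{\mathtt A}(T_1[u],T_2[v])$, and let $W^{uv}$ be the $d(u)\times d(v)$ matrix with entries $K(u_i,v_j)$. If $u$ or $v$ is a leaf, then $\Psi^\pi(W^{uv})=e_1(W^{uv})=0$.

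For Lca, Acc and Ilst, consider the mappings of the class whose apex is $(u,v)$. Let $P(u,v)$ be the total weight of those that contain the apex, and $S(u,v)$ the total weight of the others. Figure 1 gives the recurrences.

$$
\begin{array}{ll}
\hline
\mathrm{Top}: & K(u,v)=w_{uv}\bigl(1+\Psi^\pi(W^{uv})\bigr)\\[3pt]
\mathrm{LcaSg}: & \mathcal K^\pi_{\mathrm{LcaSg}}(T_1,T_2)=\sum_{u\in T_1}\sum_{v\in T_2}\mathcal K^\pi_{\mathrm{Top}}(T_1[u],T_2[v])\\[3pt]
\hline
\mathrm{Lca},\mathrm{Acc},\mathrm{Ilst}: & K(u,v)=\sum_{x\le u}\sum_{y\le v}\bigl(P(x,y)+S(x,y)\bigr)\\[3pt]
\mathrm{Lca}: & S(u,v)=0\\[3pt]
\mathrm{Acc},\mathrm{Ilst}: & S(u,v)=\Psi^\pi(W^{uv})-e_1(W^{uv})\\[3pt]
\mathrm{Lca},\mathrm{Acc}: & P(u,v)=w_{uv}\bigl(1+\Psi^\pi(W^{uv})\bigr)\\[3pt]
\mathrm{Ilst}: & P(u,v)=w_{uv}\bigl(1+\Psi^\pi(W^{uv})+\sum_{y<v}S(u,y)+\sum_{x<u}S(x,v)\bigr)\\[3pt]
\hline
\end{array}
$$

**Fig. 1.** Recurrences that count every mapping exactly once.

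**Theorem 1.** *For every $\pi$ and $\mathtt A$, the recurrences in Fig. 1 compute $\mathcal K^\pi_{\mathtt A}(T_1,T_2)$. They take $O(nm)$ time plus, for each pair $(u,v)$ of non-leaves, one evaluation of $\Psi^\pi$ on a $d(u)\times d(v)$ matrix.*

*Proof.* The formula for LcaSg, and the formula for $K$ in terms of $P$ and $S$, classify the mappings by their apex.

Let $\mathtt A\in\{\mathrm{Top},\mathrm{Lca},\mathrm{Acc}\}$, and take a mapping between $T_1[u]$ and $T_2[v]$ that contains $(u,v)$. By Proposition 1 and Lemma 2(2), the rest of the mapping is empty or splits at $(u,v)$. By Lemma 1(2), the total weight of these mappings is $w_{uv}(1+\Psi^\pi(W^{uv}))$. This proves the formula for Top and the first formula for $P$.

An LCA-preserving mapping contains its apex, so $S=0$ for Lca. For Acc and Ilst, Lemma 2(1) shows that $S(u,v)$ counts exactly the mappings that split at $(u,v)$ along a matching of size at least $2$. Lemma 1(1) then gives the formula for $S$.

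For Ilst, consider a mapping counted by $P(u,v)$. By Lemma 2(3), it consists of $(u,v)$ and either nothing else or an arbitrary nonempty isolated-subtree mapping strictly below $u$ and $v$. Classify the latter by its apex $(x,y)$.

- The cases with $x<u$ and $y<v$ contribute $e_1(W^{uv})$ in total.
- The case $(x,y)=(u,v)$ contributes $S(u,v)=\Psi^\pi(W^{uv})-e_1(W^{uv})$.
- The case $x=u$, $y<v$ contributes $S(u,y)$, because $u$ is unmapped.
- The case $x<u$, $y=v$ contributes $S(x,v)$ in the same way.

Adding these proves the last formula.

We process the pairs bottom-up in both trees. For a table $F$, the sums $F'(u,v)=\sum_{y\le v}F(u,y)$ satisfy $F'(u,v)=F(u,v)+\sum_jF'(u,v_j)$, so all of them take $O(nm)$ time. Sums over $x\le u$ are symmetric, and a double sum combines the two. By (1), forming the matrices $W^{uv}$ and the values $e_1(W^{uv})$ also takes $O(nm)$ time. $\square$

### 4.1 Mapping Kernels for Cyclically Ordered Trees

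In this section, we evaluate $\Psi^c$ without enumerating rotations.

View an $s\times t$ matrix $W$ as a grid of cells, with row $1$ at the top. A *path* in a rectangular block of cells enters through the left or top side, moves right or down from cell to cell, and exits through the right or bottom side. A *corner* of the path is a cell that it enters from above and leaves to the right. The weight of a path is the product of $W_{ij}$ over its corners.

Each block has four *path matrices*:

- $H$, for paths from the left side to the right side;
- $B$, for paths from the left side to the bottom;
- $C$, for paths from the top to the right side;
- $Q$, for paths from the top to the bottom.

Rows are indexed by entrances and columns by exits. An entry is the total weight of the paths with that entrance and exit. For the single cell $(i,j)$, we have $H=B=Q=1$ and $C=W_{ij}$.

**Lemma 3.** *The path matrices of the whole grid satisfy $\Psi^c(W)=\operatorname{tr}(BC)$.*

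*Proof.* Call a set of cells a *chain* if it is strictly increasing in both coordinates. A path is determined by its entrance, its exit and its corners, and the corners form a chain.

The paths from the top of column $j$ to the right end of row $i$ correspond to the nonempty chains whose first cell is in column $j$ and whose last cell is in row $i$. The paths from the left end of row $i$ to the bottom of column $j$ correspond to the possibly empty chains lying in rows greater than $i$ and columns less than $j$. Thus $C_{ji}B_{ij}$ is the total weight of the pairs consisting of one chain of each kind.

The column sequence of a nonempty matching is a rotation of an increasing sequence iff it has the following form: a nonempty increasing sequence, followed by a possibly empty increasing sequence of entries smaller than the very first entry. This decomposition is unique. Let $j$ be the first column and $i$ the last row of its first piece. Then the two pieces are exactly a pair of chains counted by $C_{ji}B_{ij}$, and every such pair arises in this way. Summing over $i$ and $j$ proves the lemma. $\square$

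**Lemma 4.** *Let $2<\theta\le3$, and suppose that $k\times k$ matrices can be multiplied in $O(k^\theta)$ time. Then $\Psi^c$ of an $s\times t$ matrix can be computed in $O(st\min\{s,t\}^{\theta-2})$ time.*

*Proof.* A path crosses the common side of two adjacent blocks at most once. If block 1 is to the left of block 2, the path matrices of their union are therefore

$$H=H_1H_2,\quad B=\begin{pmatrix}B_1&H_1B_2\end{pmatrix},\quad C=\begin{pmatrix}C_1H_2\\ C_2\end{pmatrix},\quad Q=\begin{pmatrix}Q_1&C_1B_2\\0&Q_2\end{pmatrix}. \tag{3}$$

If block 1 is above block 2, the same formulas hold with $H$ and $Q$ exchanged and with $B$ and $C$ exchanged.

Let $k$ be a power of two. The path matrices of a $k\times k$ block are obtained from those of its four quarters by $O(1)$ products of matrices with dimensions at most $k$. The time satisfies $\tau(k)=4\tau(k/2)+O(k^\theta)$. Since $\theta>2$, we get $\tau(k)=O(k^\theta)$.

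By transposing, assume that $s\le t$. Choose the power of two $k$ with $s\le k<2s$, and pad $W$ with zeros to a row of $q=\lceil t/k\rceil\le2t/s$ blocks of size $k\times k$. Compute $H_p$, $B_p$ and $C_p$ for each block $p$.

For the union of the first $p$ blocks, we keep only two $k\times k$ matrices: its matrix $H$, denoted by $H^{(p)}$, and its product $BC$, denoted by $G^{(p)}$. Starting from $H^{(0)}=I$ and $G^{(0)}=0$, formula (3) gives

$$H^{(p)}=H^{(p-1)}H_p,\qquad G^{(p)}=G^{(p-1)}H_p+H^{(p-1)}B_pC_p.$$

By Lemma 3, $\Psi^c(W)=\operatorname{tr}G^{(q)}$. The total time is $O(qk^\theta)=O(ts^{\theta-1})$. $\square$

**Theorem 2.** *For each of the five classes $\mathtt A$ and every $\varepsilon>0$, the kernels $\mathcal K^c_{\mathtt A}(T_1,T_2)$ and $\mathcal K^{cb}_{\mathtt A}(T_1,T_2)$ can be computed in $O(nmd^{\omega-2+\varepsilon})$ time, and hence in $O(nmd^{1/4+\varepsilon})$ time. With schoolbook matrix multiplication the time is $O(nmd)$. The kernel $\mathcal K^b_{\mathtt A}(T_1,T_2)$ can be computed in $O(nm)$ time.*

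*Proof.* Let $\overline W$ be $W$ with its columns reversed. A nonempty sequence of distinct numbers is both increasing and decreasing iff it has length $1$. It is a rotation of both an increasing and a decreasing sequence iff it has length at most $2$. Hence

$$
\begin{aligned}
\Psi^b(W)&=\Psi^o(W)+\Psi^o(\overline W)-e_1(W),\\
\Psi^{cb}(W)&=\Psi^c(W)+\Psi^c(\overline W)-e_1(W)-e_2(W).
\end{aligned}
$$

By inclusion and exclusion,

$$2e_2(W)=e_1(W)^2-\sum_i\Bigl(\sum_jW_{ij}\Bigr)^2-\sum_j\Bigl(\sum_iW_{ij}\Bigr)^2+\sum_{i,j}W_{ij}^2.$$

Also $\Psi^o(W)=g_{st}-1$, where $g_{ij}$ is the total weight of the possibly empty chains in the first $i$ rows and $j$ columns. These values satisfy $g_{i0}=g_{0j}=1$ and

$$g_{ij}=g_{i-1,j}+g_{i,j-1}+(W_{ij}-1)g_{i-1,j-1}.$$

So $e_1$, $e_2$ and $\Psi^b$ take $O(st)$ time, and $\Psi^{cb}$ satisfies the bound of Lemma 4.

By Theorem 1 and (1), the total time is $O(nm)$ for $\pi=b$ and $O(nmd^{\theta-2})$ for $\pi\in\{c,cb\}$. Take $\theta=\min\{\omega+\varepsilon,3\}$, or $\theta=3$ for schoolbook multiplication. $\square$

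### 4.2 Mapping Kernels for Unordered Trees

In this section, we use the theorem of Yao, Wang and Liu [17, Theorem 1], which builds on Curticapean [5]. It states that the permanent of an $N\times N$ matrix over any commutative ring can be computed in $N^{O(1)}2^{0.988737N}$ ring operations, by a program constructible within the same bound. Note that $2^{0.988737}<1.9845$.

**Theorem 3.** *For each of the five classes $\mathtt A$, the kernel $\mathcal K^u_{\mathtt A}(T_1,T_2)$ can be computed in $O(nm\min\{2^d,1.9845^D\})$ time. In particular, $O(nm)$ time suffices if just one of the two trees has bounded degree.*

*Proof.* Let $W$ be an $s\times t$ matrix with $s\le t$. For a set $I$ of rows, let $g_j(I)$ be the total weight of the matchings that use exactly the rows in $I$ and only the first $j$ columns. Then $g_0(\emptyset)=1$, $g_0(I)=0$ for $I\neq\emptyset$, and

$$g_j(I)=g_{j-1}(I)+\sum_{i\in I}W_{ij}\,g_{j-1}(I\setminus\{i\}).$$

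Thus $\Psi^u(W)=\sum_{I\ne\emptyset}g_t(I)$ takes $O(st2^s)$ time. Theorem 1 and (1) give the bound $O(nm2^d)$.

Alternatively, pad $W$ with zeros to order $N=t\le D$, and let $J$ be the all-ones matrix. A matching of size $r$ extends to $(N-r)!$ permutations, so

$$\operatorname{per}(W+xJ)=\sum_{r=0}^N(N-r)!\,e_r(W)\,x^{N-r}. \tag{4}$$

Evaluating at $x=1,\dots,N+1$ and interpolating yields every $e_r(W)$, and hence $\Psi^u(W)$. By [17] this takes $O(1.9845^D)$ time, and there are at most $nm$ matrices. $\square$

## 5 Lower Bounds

In this section, all nodes of $T_1$ and $T_2$ have distinct labels. The values $w_{uv}$ are then independent inputs, and the kernel of two fixed trees is a multilinear polynomial in them.

A *straight-line program* computes this polynomial, as a rational function, from the inputs and arbitrary real constants by the operations $+,-,\times,\div$. The program may depend on the trees.

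A lower bound for such programs also applies to arithmetic algorithms that branch on comparisons and are correct only for positive inputs. Indeed, for fixed trees, an algorithm with a bounded number of steps has finitely many computation paths. One of them is followed on a set with nonempty interior. The rational function computed along that path must then equal the kernel.

The *rank* of a trilinear form is the least number of products of three linear forms, one in each argument, that sum to it. Its *border rank* is the least $r$ such that it is a limit of complex forms of rank at most $r$. Linear substitutions in the three arguments do not increase the border rank. We use two classical results (see also [4]).

- **Derivative inequality [2].** If a program with $L$ operations computes a rational function, then a program with $O(L)$ operations computes all of its first partial derivatives.
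- **Asymptotic sum inequality [13].** A sum of $q$ copies of the matrix multiplication form $\sum_{i,j,l=1}^kx_{il}y_{ij}z_{lj}$, in disjoint sets of variables, has border rank at least $qk^\omega$.

Let $\partial_X$ denote the derivative in direction $X$. The next lemma combines the derivative inequality with Strassen's truncation argument [15].

**Lemma 5.** *Suppose that a straight-line program with $L$ operations computes a polynomial $f$. For every point $w^0$ and direction $U$, the trilinear form $(X,Y,Z)\mapsto\partial_X\partial_Y\partial_Z\partial_Uf(w^0)$ has border rank $O(L)$, with an absolute implied constant.*

*Proof.* Differentiating each step gives a program with $O(L)$ operations for $g=\partial_Uf$. By the derivative inequality, a program with $L'=O(L)$ operations computes all first partial derivatives of $g$.

Let $p$ be a point at which no divisor in this program vanishes. Expand each intermediate result $a$ at $p$ into homogeneous parts $a_0+a_1+a_2+\cdots$. For a product $c=ab$ and a quotient $c=a/b$, respectively,

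$$c_2=a_0b_2+b_0a_2+a_1b_1,\qquad c_2=(a_2-c_0b_2-c_1b_1)/b_0.$$

Each operation thus introduces at most one new product of two linear forms. By induction, all quadratic parts lie in the span of $L'$ such products.

The Hessian of such a product is a sum of two matrices of rank at most one. Hence the Hessians at $p$ of all first partial derivatives of $g$ lie in the span of $2L'$ matrices of rank at most one. These Hessians are the slices of the form $\partial_X\partial_Y\partial_Zg(p)$, which therefore has rank at most $2L'$.

The admissible points $p$ are dense, and $g$ is a polynomial. Letting $p$ tend to $w^0$ proves the lemma. $\square$

**Theorem 4.** *For all integers $n>d\ge6$, there are trees $T_1$ and $T_2$ with distinct labels, each having at most $n$ nodes and degree at most $d$, with the following property. For $\pi\in\{c,cb\}$ and each of the five classes $\mathtt A$, every straight-line program that computes $\mathcal K^\pi_{\mathtt A}(T_1,T_2)$ from the values $w_{uv}$ has $\Omega(n^2d^{\omega-2})$ operations. The implied constant is absolute.*

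*Proof.* We construct the trees so that a fourth derivative of the kernel contains many independent matrix products.

*The trees.* Put $k=\lfloor d/6\rfloor$, and let $h\ge0$ be the largest integer with $2^h(6k+2)-1\le n$. Both trees have the following shape. Take a complete binary tree of height $h$, call its $2^h$ bottom nodes *hubs*, and give every hub $6k$ leaves as children. This tree has $2^h(6k+2)-1$ nodes and degree $6k$. The maximality of $h$ gives $2^h\ge n/(16k)$.

Divide the leaves of each hub into a left and a right half, and divide each half into $k$ consecutive *triples*. Regard the leaves as basis vectors. For the $i$-th triple $(p_1,p_2,p_3)$ in the left half of hub $\alpha$, put

$$\xi_{\alpha i}=p_1-p_3,\qquad\eta_{\alpha i}=p_2.$$

Define $\xi'_{\alpha i}$ and $\eta'_{\alpha i}$ in the same way in the right half.

*The derivative.* Let $f=\mathcal K^\pi_{\mathtt A}(T_1,T_2)$. Put $w^0_{uv}=1$ if both $u$ and $v$ are non-leaves, and $w^0_{uv}=0$ otherwise. For leaves $p\in T_1$ and $p'\in T_2$, let $p\otimes p'$ denote the direction of the variable $w_{pp'}$. Define

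$$
\begin{aligned}
X&=\sum x^{\alpha\beta}_{il}\;\xi_{\alpha i}\otimes\eta_{\beta l}, &\qquad Y&=\sum y^{\alpha\beta}_{ij}\;\eta_{\alpha i}\otimes\xi'_{\beta j},\\
Z&=\sum z^{\alpha\beta}_{lj}\;\xi'_{\alpha l}\otimes\eta'_{\beta j}, &\qquad U&=\sum \eta'_{\alpha l}\otimes\xi_{\beta l}.
\end{aligned}
$$

Each sum runs over all hubs $\alpha\in T_1$ and $\beta\in T_2$ and over its displayed indices in $\{1,\dots,k\}$. We claim that

$$\partial_X\partial_Y\partial_Z\partial_Uf(w^0)=\kappa\sum_{\alpha,\beta}\gamma_{\alpha\beta}\sum_{i,j,l=1}^kx^{\alpha\beta}_{il}\,y^{\alpha\beta}_{ij}\,z^{\alpha\beta}_{lj}, \tag{5}$$

where every $\gamma_{\alpha\beta}$ is a positive integer, $\kappa=2$ for $\pi=c$, and $\kappa=4$ for $\pi=cb$.

Choose one summand from each of $X,Y,Z,U$. Each summand has one factor $\xi$ or $\xi'$, so the choice expands into $16$ signed quadruples of leaf pairs. We name the pairs of a quadruple $\mathsf X,\mathsf Y,\mathsf Z,\mathsf U$. They use four distinct leaves in each tree.

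Since $f$ is multilinear, its derivative at $w^0$ with respect to a quadruple counts the *extensions* of that quadruple. These are the mappings in $\mathcal M^\pi_{\mathtt A}(T_1,T_2)$ that consist of the four pairs together with pairs of non-leaves. We evaluate the signed number of extensions in three steps.

*Step 1: the triples must agree.* Suppose that $\mathsf X$ and $\mathsf Y$ use different triples of $T_1$. The pairs $\mathsf Z$ and $\mathsf U$ use right halves in $T_1$. So in every extension, the triple $(p_1,p_2,p_3)$ of $\mathsf X$ contains no mapped leaf other than that of $\mathsf X$.

Exchanging $p_1$ and $p_3$ preserves parents, ancestors, LCAs and the order of the mapped children of the hub. By the restriction property, it is a bijection between the extensions for the two choices of $\mathsf X$. These choices have opposite signs, so they cancel.

The same argument applies to the $\xi$ or $\xi'$ factor of each of $\mathsf Y$, $\mathsf Z$ and $\mathsf U$. Hence a nonzero contribution requires all of the following:

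- In $T_1$, the pairs $\mathsf X,\mathsf Y$ share a triple, and so do $\mathsf Z,\mathsf U$.
- In $T_2$, the pairs $\mathsf U,\mathsf X$ share a triple, and so do $\mathsf Y,\mathsf Z$.

*Step 2: the hubs must agree.* By Proposition 1, every extension is an isolated-subtree mapping. In $T_2$, the leaves of $\mathsf Y$ and $\mathsf Z$ are siblings, so the leaf of $\mathsf Z$ is strictly below the LCA of the leaves of $\mathsf X$ and $\mathsf Y$. The same must hold in $T_1$, where this LCA is the hub of $\mathsf X$ and $\mathsf Y$. So all four leaves in $T_1$ have one hub $\alpha$.

Likewise, the leaf of $\mathsf X$ is strictly below the LCA of the leaves of $\mathsf Y$ and $\mathsf Z$ in $T_1$, and hence in $T_2$. So all four leaves in $T_2$ have one hub $\beta$. The surviving monomials are therefore among those in (5).

*Step 3: the coefficient.* The quadruple is now a matching between the children of $\alpha$ and those of $\beta$. It has no extension unless it is a $\pi$-matching.

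If it is a $\pi$-matching, then its number of extensions depends only on $\alpha$ and $\beta$. Indeed, the orders at these two hubs affect only the four pairs, and no other condition distinguishes between children of one hub. Call this number $\gamma_{\alpha\beta}$. It is positive, because adding $(\alpha,\beta)$ and all pairs of their ancestors of equal depth gives a top-down mapping.

From left to right, the four pairs appear as follows:

$$
\begin{aligned}
\text{in }T_1:&\quad(\mathsf{XY}\text{ or }\mathsf{YX})\ \text{ followed by }\ (\mathsf{ZU}\text{ or }\mathsf{UZ}),\\
\text{in }T_2:&\quad(\mathsf{UX}\text{ or }\mathsf{XU})\ \text{ followed by }\ (\mathsf{YZ}\text{ or }\mathsf{ZY}).
\end{aligned}
$$

In each bracket, the first alternative has sign $+1$ and the second has sign $-1$.

Rotations and reversals preserve cyclic adjacency. Thus, in a $\pi$-matching, all of $\mathsf{XY},\mathsf{YZ},\mathsf{ZU},\mathsf{UX}$ must be cyclically adjacent in both trees. This leaves $\mathsf{XYZU}$ and $\mathsf{YXUZ}$ in $T_1$, and $\mathsf{UXYZ}$ and $\mathsf{XUZY}$ in $T_2$.

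All four combinations have sign $+1$ and are $cb$-matchings. Exactly two are $c$-matchings, namely $(\mathsf{XYZU},\mathsf{UXYZ})$ and $(\mathsf{YXUZ},\mathsf{XUZY})$. This proves (5).

*The count.* After rescaling the variables $x^{\alpha\beta}_{il}$, the right side of (5) is a sum of $4^h$ matrix multiplication forms in disjoint variables. By Lemma 5 and the asymptotic sum inequality, a program for $f$ has $\Omega(4^hk^\omega)$ operations. Finally, $k\ge d/12$ and $0\le\omega-2\le1$ give

$$4^hk^\omega\ge\frac{n^2k^{\omega-2}}{256}\ge\frac{n^2d^{\omega-2}}{3072}.\qquad\square$$

Theorems 2 and 4 together determine the dependence on the degree.

**Corollary 1.** *Let $\pi\in\{c,cb\}$ and let $\mathtt A$ be any of the five classes. For unbounded alphabets with the similarities as inputs, the infimum of all $\gamma$ such that $\mathcal K^\pi_{\mathtt A}$ can be computed with $O(nmd^\gamma)$ arithmetic operations is $\omega-2$. In particular, an $O(nm)$ arithmetic algorithm, as for biordered trees, would imply $\omega=2$.*

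For unordered trees, the permanent takes the place of matrix multiplication.

**Theorem 5.** *For every $\rho\ge1$ and each of the five classes $\mathtt A$, the following statements are equivalent.*

1. *The permanent of an $N\times N$ matrix with positive entries can be computed in $N^{O(1)}\rho^N$ time.*
2. *$\mathcal K^u_{\mathtt A}(T_1,T_2)$ can be computed in $(nm)^{O(1)}\rho^D$ time, for unbounded alphabets with positive similarities as inputs.*

*Proof.* Statement 1 implies statement 2 by Theorem 1 and (4), since the matrices $W+xJ$ used there have positive entries.

Conversely, let $W$ be a positive matrix of order $N\ge2$. Let each tree consist of a root and $N$ leaves, so that $D=N$. Give the pair of the $i$-th and $j$-th leaves the similarity $xW_{ij}$, and give every pair containing a root the similarity $1$. The kernel is a polynomial in $x$ of degree at most $N$.

A mapping contributing to $x^N$ is a perfect matching of the leaves, with or without the pair of roots. With that pair, it belongs to all five classes. Without it, it belongs to Acc and Ilst only. Hence the coefficient of $x^N$ is $\operatorname{per}W$ for the first three classes and $2\operatorname{per}W$ for the last two. It is recovered by interpolation from $x=1,\dots,N+1$. $\square$

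## 6 Conclusion

We have reduced the five mapping kernels to matching sums by recurrences that count each mapping once. With unit-cost arithmetic, this gives $O(nmd^{\omega-2+\varepsilon})$ time for cyclic-ordered and cyclic-biordered trees and $O(nm\min\{2^d,1.9845^D\})$ time for unordered trees. For unbounded alphabets with the similarities as inputs, the exponent $\omega-2$ is optimal among arithmetic algorithms, and the best base in $D$ is that of the permanent.

Our lower bounds do not cover a fixed alphabet, and Theorem 4 concerns exact evaluation only. It remains open whether either relaxation allows nearly $O(nm)$ time for cyclic-ordered trees. We also leave open whether the base $2$ in $O(nm2^d)$ can be lowered when $D$ is unrestricted. The conjecture of [7] on alignable mappings is not addressed here.

## References

1. Apostolico, A., Atallah, M.J., Larmore, L.L., McFaddin, S.: Efficient parallel algorithms for string editing and related problems. SIAM J. Comput. **19**, 968–988 (1990)
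2. Baur, W., Strassen, V.: The complexity of partial derivatives. Theoret. Comput. Sci. **22**, 317–330 (1983)
3. Björklund, A., Husfeldt, T., Kaski, P., Koivisto, M.: On evaluation of permanents. arXiv:0904.3251 (2009)
4. Bürgisser, P., Clausen, M., Shokrollahi, M.A.: Algebraic Complexity Theory. Springer, Heidelberg (1997)
5. Curticapean, R.: Get permanent results faster by counting stars. arXiv:2611.03636 (2026)
6. Dudek, B., Gawrychowski, P.: Counting 4-patterns in permutations is equivalent to counting 4-cycles in graphs. arXiv:2010.00348 (2020)
7. Hirata, K., Kuboyama, T., Yoshino, T.: Mapping kernels between rooted labeled trees beyond ordered trees. In: JSAI-isAI 2014 Workshops. LNAI, vol. 9067, pp. 317–330. Springer (2015)
8. Kuboyama, T.: Matching and learning in trees. Ph.D. thesis, University of Tokyo (2007)
9. Li, B.: Semidirect sums of tensors and the matrix multiplication exponent. arXiv:2611.04175 (2026)
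10. Lipton, R.J., Rose, D.J., Tarjan, R.E.: Generalized nested dissection. SIAM J. Numer. Anal. **16**, 346–358 (1979)
11. Maes, M.: On a cyclic string-to-string correction problem. Inform. Process. Lett. **35**, 73–78 (1990)
12. OpenAI: An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math (2026)
13. Schönhage, A.: Partial and total matrix multiplication. SIAM J. Comput. **10**, 434–455 (1981)
14. Shin, K., Cuturi, M., Kuboyama, T.: Mapping kernels for trees. In: Proceedings of ICML 2011 (2011)
15. Strassen, V.: Vermeidung von Divisionen. J. Reine Angew. Math. **264**, 184–202 (1973)
16. Tai, K.-C.: The tree-to-tree correction problem. J. ACM **26**, 422–433 (1979)
17. Yao, Z., Wang, Z., Liu, S.: An $O^*(1.9845^n)$ algorithm for the permanent over commutative rings. arXiv:2612.20782 (2026)
18. Yoshino, T., Hirata, K.: Alignment of cyclically ordered trees. In: Proceedings of ICPRAM 2015 (2015)
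19. Zhang, K.: A constrained edit distance between unordered labeled trees. Algorithmica **15**, 205–222 (1996)
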